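# Copying Under Random Rounding: From Saturation to Exact Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-precision transformer without positional encoding loses count on a long run of one token, because its rounded attention sums stop changing. Guo, Huang, Yang and Li (2026) turned this into a lower bound: copying every string of length at most $N$ with $D$ layers and $p$ bits requires $D2^p=\Omega(N)$. We determine how much of this bound survives a small change to the arithmetic. We keep left-to-right summation and round-to-nearest, but break exact ties in the attention sums with a fair coin. At polylogarithmic width, the optimal tradeoff becomes $D2^p=(\log N)^{1+o(1)}$ for all $12\le p\le\log_2\log_2N$. With $(1+\varepsilon)\log_2\log_2N$ bits, a constant number of layers copies every string and stops correctly with overwhelming probability, whereas ties-to-even needs $N^{1-o(1)}$ layers. The construction recovers exact positions by making rounded sums evaluate Boolean formulas and by compressing counts through polarization. The matching lower bound holds for every eventually constant attention bias and every monotone randomized rounding rule, including stochastic rounding.

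## 1 Introduction

Copying a string with long repetitions requires knowing how far the copy has progressed. Given the context

$$\langle\mathrm{BoS}\rangle,\ s_1,\dots,s_L,\ \langle\mathrm{EoI}\rangle,\ \langle\mathrm{Copy}\rangle,\ s_1,\dots,s_k,$$

a model must produce $s_{k+1}$, or $\langle\mathrm{EoS}\rangle$ when $k=L$. If all source tokens are equal, it must compare two large counts exactly.

Guo et al. (2026) show that two layers and $O(\log\log N)$ bits suffice when attention values are rotated using externally supplied position counters. They also show that models with no positional encoding (NoPE), and several ALiBi variants, need depth $N^{1-o(1)}$ at the same precision. The cause is saturation. A rounded sum of identical terms reaches a fixed point, so distant tokens in a run have identical states in every layer. They ask whether this argument extends to other accumulation rules.

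The standard numerical remedy for a stagnating sum is to round at random. This lets identical tokens have different states, but it does not obviously help with copying. The random choices in the source are independent of those in the copy, so the two cannot be matched. The model must still count exactly to $N$ using accumulators that take only polylogarithmically many values. Can a shallow transformer do this with rounding noise in place of a positional encoding?

It can, even if only exact ties are rounded at random. Ties give each position private coins. The coins divide the context into nearly regular blocks at every scale. The positions of a block then hold a program, and a later query executes it by summing their values. These programs count the positions of earlier blocks exactly.

### 1.1 Our Contributions

The table gives the depth needed by a NoPE transformer to copy up to length $N$. The ties-to-even bounds are from Guo et al. and hold at any width. The random-ties bounds are new, hold at polylogarithmic width, and are both upper and lower bounds.

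| Precision $p$ | Ties-to-even | Random ties |
|---|---|---|
| constant, at least $12$ | $\Omega(N)$ | $(\log N)^{1+o(1)}$ |
| $\alpha\log_2\log_2N$, $0<\alpha\le1$ | at least $N^{1-o(1)}$ | $(\log N)^{1-\alpha+o(1)}$ |
| $\alpha\log_2\log_2N$, $\alpha>1$ | at least $N^{1-o(1)}$ | $\Theta(1)$ |

**Copying and termination with random ties.** We construct NoPE transformers with ReLU MLPs that compute every position exactly and then copy, with failure probability $e^{-\Omega(\log^2N)}$ (Theorem 3.3). They have polylogarithmically many parameters and use no additional tokens. Thus the saturation bound does not extend even to all nearest-rounding rules with the same summation order.

**An obstruction that survives randomness.** For every monotone randomized rounding rule, copying at polylogarithmic width requires $D2^p=\Omega(\log N/\log\log N)$ (Theorem 3.2). For $12\le p\le\log_2\log_2N$, the two bounds agree within a factor $O((\log\log N)^3)$. Together, the theorems locate the precision threshold for constant depth at $\log_2\log_2N$, including its leading constant.

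## 2 Related Work

Jelassi et al. (2024) copy strings without repeated $n$-grams by matching content. Guo et al. (2026) handle arbitrary strings with value rotations, and Wen et al. (2026) do so with query/key rotations. Brösamle and Eckstein (2026) extract binary positions from RoPE at doubly logarithmic precision. All of these constructions receive positional input. Kazemnejad et al. (2023) recover position $t$ under NoPE from the number $1/t$, which takes logarithmically many bits.

Li et al. (2024) use the monotonicity of rounded addition to place constant-precision transformers in $\mathrm{AC}^0$. Our lower bound follows their route, tracks the dependence on precision, and allows random rounding. Nowak et al. (2026) characterize deterministic fixed-precision NoPE transformers by star-free languages. They observe that a term lost in the denominator can still change the numerator, and obtain resettable memory from it. We use the same effect. Park et al. (2026) use non-associativity to reveal the order of distinct tokens. The relation between ordered states and circuit depth, which underlies Lemmas A.1 and A.9, comes from monotone branching programs (Barrington et al., 1998; Doron et al., 2021).

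Stochastic rounding is known to prevent stagnation (Connolly et al., 2021), and random identifiers are known to strengthen graph networks (Abboud et al., 2021). Our hierarchy of random blocks resembles a skip list (Pugh, 1990). The compression step uses the butterfly tournament of Leighton and Plaxton (1990), analyzed as polarization of the erasure channel (Arıkan, 2009) with a standard potential function (Arıkan and Telatar, 2009). The last counting step uses Valiant's (1984) amplification. Our contribution is to turn these tools into exact causal counting in a model that starts with no positions.

## 3 Theoretical Framework

This section states the results. Appendix A contains the full proofs.

### 3.1 Horizon-Uniform Copying with Random Rounding

Fix a finite nonempty vocabulary and a horizon $N$. A model *solves $\mathrm{Copy}_{\le N}$ with probability $1-\delta$* if, for each source of length $L\le N$, greedy decoding from $\langle\mathrm{BoS}\rangle,s_1,\dots,s_L,\langle\mathrm{EoI}\rangle,\langle\mathrm{Copy}\rangle$ produces $s_1,\dots,s_L,\langle\mathrm{EoS}\rangle$ with at least that probability. Parameters may depend on $N$ but not on $L$. The token $\langle\mathrm{BoS}\rangle$ has position $0$.

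**Finite precision.** We use the execution model of Guo et al. A float has one sign bit, $p_e$ exponent bits and $p_m$ mantissa bits, with $p=1+p_e+p_m$. Normal exponents run from $2-2^{p_e-1}$ to $2^{p_e-1}-1$, underflow is gradual, and intermediates must be finite. Write $\mathsf{fl}$ for rounding to nearest with ties to even. Inner products are evaluated from left to right. For $j\le t$, a head computes

$$e_{t,j}=\mathsf{fl}\big(q_t^\top k_j-b(t-j)\big),\qquad w_{t,j}=\mathsf{fl}\big(\exp(e_{t,j}-\max_{j'\le t}e_{t,j'})\big).$$

It accumulates the weights $w_{t,j}$ and the products $\mathsf{fl}(w_{t,j}v_j)$ in increasing order of $j$, rounding after each addition, and then divides. Embeddings, projections, MLPs and the readout do not depend on position. The *width* $d$ bounds the residual dimension and the total dimension of the heads in a layer.

The model is *eventually-constant bias-only* (ECB) with threshold $\bar n$ if every bias $b$ is constant at distances at least $\bar n$. Hard masks are allowed. NoPE is the case $b=0$.

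We change only the rounding of the additions in the attention sums.

**Definition 3.1 (Monotone rounding rule).** A monotone rounding rule is a family of nondecreasing maps $\mathsf{fl}_\zeta$ from the reals to the finite floats, indexed by a random seed $\zeta$. Each addition in each attention sum uses an independent seed. The rule *random ties* rounds to the nearest float, with a fair bit $\zeta$ deciding whether a midpoint goes up or down.

Ties-to-even is a monotone rule. So is unbiased stochastic rounding, which rounds up when the fractional position between the adjacent floats exceeds a uniform $\zeta\in[0,1]$. Our results hold whether earlier states are cached or recomputed with fresh seeds at each decoding step.

### 3.2 Lower Bound for Monotone Rounding Rules

**Theorem 3.2 (Randomized ECB lower bound).** Suppose an ECB transformer of depth $D$, width $d$, precision $p$ and threshold $\bar n$ solves $\mathrm{Copy}_{\le N}$ with probability $2/3$ under some monotone rounding rule. Then

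$$D\,2^p=\Omega\!\left(\frac{\log N}{\log(d+\bar n+\log N)}\right).$$

This holds even if its position-wise maps are arbitrary and it is tested only on all-identical sources.

**Proof idea.** Once the seeds are fixed, an attention sum composes nondecreasing maps on at most $2^p$ ordered states. Such a composition has circuits of depth $O(2^p)$. A model that stops at the right time can count the ones in a bit string, so it yields a circuit of depth $O(D2^p)$ that approximates parity.

**Scope.** The theorem covers all three instances treated by Guo et al.: NoPE, recursive ALiBi and bounded-window Hard-ALiBi. Each has $\bar n\le2^p$, so at polylogarithmic width each needs $D2^p=\Omega(\log N/\log\log N)$. Some dependence on width is now unavoidable. With arbitrary position-wise maps, the coloring argument of Lemma A.5 counts all positions in constant depth using $12$ bits and width $N^{O(1)}$.

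### 3.3 Upper Bound via Random Ties

**Theorem 3.3 (NoPE upper bound).** There is an absolute constant $C$ with the following property. For all sufficiently large $N$, NoPE transformers with one-hidden-layer ReLU MLPs, whose width and MLP width are at most $(\log N)^C$, solve $\mathrm{Copy}_{\le N}$ under random ties with probability $1-e^{-\Omega(\log^2N)}$ using either of these resources:

1. any precision $12\le p\le\log_2\log_2N$, and depth $O\big((2^{-p}\log N+\log\log N)\log\log N\big)$;
2. for any fixed $\varepsilon>0$, precision at most $(1+\varepsilon)\log_2\log_2N$, and depth $O_\varepsilon(1)$.

Combining the two theorems gives the tradeoff.

**Corollary 3.4.** Under random ties and at width $(\log N)^C$, the least depth of a NoPE transformer with at most $p$ bits that solves $\mathrm{Copy}_{\le N}$ with probability $2/3$ is $2^{-p}(\log N)^{1+o(1)}$ for $12\le p\le\log_2\log_2N$. For fixed $\varepsilon>0$, it is bounded when $p\ge(1+\varepsilon)\log_2\log_2N$.

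**Proof sketch of Theorem 3.3.** A deliberate tie gives each position a fair coin. From the coins we build clocks at all scales in parallel. Their readings provide a complete binary numbering of some of the positions in each block, and these serve as workspace.

Next, one rounded sum over the workspace can evaluate a balanced AND/OR formula, with the query choosing the gate type at each height. The available height is $\Theta(2^{p_e}/p_m)$. This is the source of the factor $2^p$.

The usual formulas for counting $M$ items have far more than $M$ leaves and do not fit. We instead let $M$ queries apply all $M$ patterns of gate types to the same $M$ leaves. Since $x+y=(x\wedge y)+(x\vee y)$, the outputs have the same sum as the inputs. On random inputs, all but about $M^{4/5}$ of the outputs are predictable. Random masking therefore reduces any sum of $M$ terms to a sum of $M^{4/5}$ terms. If the exponent range permits formulas of height $\log_2M$, ten reductions leave enough workspace to finish directly.

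A block's count becomes available only several blocks later. Each position fills the gap with counts from finer scales. It thereby learns its exact index, and one lookup retrieves the next token.

## 4 Conclusion

The linear depth cost of copying without positions depends on determinism. Under random ties and at polylogarithmic width, depth still trades against $2^p$, but their product need only be about $\log N$. No monotone rounding rule improves on this by more than a power of $\log\log N$.

The construction needs ties only to obtain coins, and every other part works however ties are resolved. It therefore also works with ties-to-even if each embedding carries polylogarithmically many independent random bits.

These are asymptotic expressivity results. The exponent $C$ is large, and we make no claim about training. The upper bound does not cover unbiased stochastic rounding inside the attention sums, because our formulas rely on reliable rounding away from midpoints. Whether that rule permits constant depth with the same resources remains open.

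## A Proofs for Section 3

**Proof dependencies.** The lower bound uses only Lemma A.1 and Boppana's theorem. For the upper bound, the primitives (Section A.2) give clocks and workspace (Section A.3). Formula evaluation and polarization then give block counts (Section A.4), which give exact positions (Section A.5).

### A.1 ECB Lower Bound

**Lemma A.1 (Composing monotone maps).** Given the tables of nondecreasing maps $f_1,\dots,f_n$ on $\{1,\dots,W\}$, an unbounded fan-in AND/OR/NOT circuit of depth $O(W)$ and size $(nW)^{O(1)}$ computes their composition.

*Proof.* For an interval $J=[l,r]$ of states, restrict each map to $J$ and clamp its output into $J$. Let $X_J(i,a,j)$ be the state at time $j$ of the resulting trajectory that starts from $a$ at time $i$. Singleton intervals are trivial. It suffices to compute all values $X_J$ in constant depth and polynomial size from those for $J^-=[l,r-1]$ and $J^+=[l+1,r]$.

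A $J$-trajectory starting at $a\ne r$ agrees with the $J^-$-trajectory until it first hits $r$. That hitting time is the least $s>i$ with $f_s(X_{J^-}(i,a,s-1))\ge r$. Hitting times for $l$ are obtained symmetrically.

Call $(s,s')$ a *crossing* if the $J$-trajectory started from one endpoint at time $s$ first hits the other at time $s'$. If no crossing lies within $[i,j]$, the trajectory from $(i,a)$ avoids one endpoint throughout $[i,j]$. The hitting times tell us which, and the answer is a value of $X_{J^-}$ or $X_{J^+}$.

Otherwise take a crossing within $[i,j]$ with the latest end $s'$. By symmetry, suppose it ends at $r$. Monotonicity forces our trajectory to be at $r$ at time $s'$ as well. It cannot hit $l$ during $(s',j]$, since this would give a later crossing. Hence $X_J(i,a,j)=X_{J^+}(s',r,j)$.

Each case uses a constant number of quantifiers over times and states. ∎

**Proof of Theorem 3.2.** We may assume $D2^p\le\log_2N$. Fix a vocabulary token $\sigma$. For $1\le L\le N$ and $x\in\{0,1\}^N$ with $|x|$ ones, consider the context

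$$\langle\mathrm{BoS}\rangle,\ \sigma^L,\ \langle\mathrm{EoI}\rangle,\ \langle\mathrm{Copy}\rangle,\ \sigma^{|x|}.$$

If $|x|\le L$, this context occurs in every successful run. The prediction on it is therefore correct with probability at least $2/3$, and the correct prediction is $\langle\mathrm{EoS}\rangle$ exactly when $|x|=L$.

We simulate this prediction by a random circuit in $x$. Allocate $L+3$ locations for the prompt and $N$ further locations, the $i$th of which is present when $x_i=1$. Draw and hard-wire a seed for every layer, accumulator, query location and key location. Absent keys act as the identity on accumulators. For each $x$ with $|x|\le L$, this gives the correct output distribution.

The distance between two present locations, capped at $\bar n$, has constant-depth circuits of size $N^{O(\bar n+1)}$. Each logit, addend and position-wise update is a function of $O(dp+\bar n)$ bits and is computed from its truth table. Taking a maximum and selecting the last present location need constant depth. Each accumulation needs depth $O(2^p)$ by Lemma A.1. The circuit thus has depth $\Delta=O(D2^p)$ and size $S$ with

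$$\log S=O\big(dp+(\bar n+1)\log N\big).$$

For each $L$, take a majority of $O(\log N)$ independent copies, again by truth table, to reduce the error to $1/(10N)$. With probability at least $9/10$, all tests with $L\ge|x|$ are correct. In that case $|x|$ is the largest $L$ whose test predicts $\langle\mathrm{EoS}\rangle$, or zero if there is none. Output the parity of this number. The bounds on $\Delta$ and $\log S$ still hold.

Some choice of seeds gives a circuit that agrees with parity on $9/10$ of all inputs. At least $4/5$ of the hypercube edges then have both endpoints correct, so its average sensitivity is at least $4N/5$. Boppana (1997) shows that an AND/OR/NOT circuit of depth $\Delta$ and size $S$ has average sensitivity at most $(c\log S)^\Delta$, for an absolute constant $c$. Thus $\Delta=\Omega(\log N/\log\log S)$, as required. ∎

### A.2 Finite-Precision Primitives

**Notation.** Positions run from $0$ to at most $n=2N+2$. Let $\lambda=\Theta(\log N)$ be the least power of two with $2^\lambda>n$. A *word* is an integer modulo $2^\lambda$, stored as $\lambda$ bits. Put

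$$K=2^{p_m},\qquad g=\left\lfloor\frac{2^{p_e-1}-1}{3p_m}\right\rfloor-1,\qquad B=\lambda^4,\qquad \Lambda=\lambda^{13}.$$

We assume $32\le K\le\lambda$ and $1\le g=O(\lambda)$. Then $K^{3g+3}$ is a finite float. Adjacent to a normal power of two $A$, the spacing of floats is $A/K$ above and $A/(2K)$ below, provided $A/2$ is also normal.

"With high probability" means with failure probability $e^{-\Omega(\lambda^2)}$. We use $N^{O(1)}$ such events and take a union bound at the end. Every intermediate result is written to fresh residual coordinates, so residual additions are exact.

**Fact A.2 (Bounded sums).** If all addends have magnitude at most a power of two $A$, every nearest-rounded partial sum lies in $[-4KA,4KA]$.

Indeed, the spacing just beyond either endpoint is $4A$, so no addend can move the sum past it.

**Lemma A.3 (Scan).** There is a float $u\in[5/8,7/8]$ with the following property. Suppose each position $j\ge1$ holds two sets $P_j,Q_j$ as bit vectors, and a one-hot code for an addend

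$$a_j\in\{0,\pm u\}\cup\{\pm2^e:\ e\in\mathbb Z,\ 1/2\le2^e\le K^{3g+1}\}.$$

Fix $a_0\in\{0,K,2K\}$. One NoPE head returns at position $t$ the rounded left-to-right sum of $a_0$ and those $a_j$ with $1\le j\le t$ and $Q_t\cap P_j=\emptyset$. No intermediate overflows.

*Proof.* Since $\ln(3/2)>1/4$, some multiple $\gamma$ of $1/4$ satisfies $e^{-\gamma}\in[1/(4K),3/(8K)]$. It is a float because $\gamma\le\ln(4K)\le K/2$. The number $\omega=\mathsf{fl}(e^{-\gamma})$ lies in the same interval.

Let $U=2^{p_e}$. The assumptions $p_m\ge5$ and $g\ge1$ imply that $\gamma\le U$, that $\mathsf{fl}(e^{-U})=0$, and that $4KU$ is finite. Use the query $(1,\mathbf 1_{Q_t})$, the key $(-\gamma,-U\mathbf 1_{P_j})$ at $j\ge1$, and the zero key at position $0$. Position $0$ has the maximum logit $0$. Selected positions have logit $-\gamma$, and all others have logits in $[-4KU,-U]$. The weights are therefore $1$, $\omega$ and $0$. Since $\omega<1/(2K)$, the denominator stays exactly $1$.

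As $v$ runs through the even integers in $[2K,4K]$, the product $\omega v$ moves from at most $3/4$ to at least $1$ in steps of at most $3/(4K)$. It meets $[1-1/(4K),\,1+1/(2K)]$, so some float $v$ has $\mathsf{fl}(\omega v)=1$. The value $\pm2^ev$ then produces the addend $\pm2^e$. Define $u=\mathsf{fl}(\omega\,\mathsf{fl}(3v/4))$. It differs from $3/4$ by three relative errors of at most $1/(2K)$ each, so it lies in $[5/8,7/8]$.

Give position $0$ the value $a_0$. All values and, by Fact A.2, all partial sums have magnitude at most $4K^{3g+2}$. ∎

We read a scan output $o$ only through tests $o>\theta$ for which either $o\le\theta$ or $o\ge\theta+1/2$. Such a test is computed exactly by $1-\mathrm{ReLU}(1-2\,\mathrm{ReLU}(o-\theta))$.

A *local computation* applies a constant-depth threshold circuit with $\lambda^{O(1)}$ wires to the bits at one position. This includes comparing, maximizing and adding $\lambda^{O(1)}$ integers of $\lambda^{O(1)}$ bits (Chandra et al., 1984).

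**Lemma A.4 (Local computation).** A local computation takes $O(\tau)$ ReLU layers of width $\lambda^{O(1)}$, where $\tau=\log\lambda$. If $K\ge\lambda^\eta$ for a fixed $\eta>0$, one may take $\tau=O_\eta(1)$.

*Proof.* A threshold gate with unit weights and fan-in at most $K/2$ is $\mathrm{ReLU}(s-\theta+1)-\mathrm{ReLU}(s-\theta)$, where $s$ is its input sum. All intermediates are integers of magnitude at most $2K$ and are exact. For the first claim, replace each larger gate by a polynomial-size fan-in-two circuit of depth $O(\log\lambda)$.

For the second, count a gate's inputs using a tree with branching $\lceil\lambda^{\eta'}\rceil$ and depth $O(1/\eta')$. Each node adds $\lceil\lambda^{\eta'}\rceil$ numbers of $O(\log\lambda)$ bits by a constant-depth threshold circuit with $\lambda^{O(\eta')}$ wires. For small enough $\eta'$, this is at most $K/2$. The final comparison involves only $O(\log\lambda)$ bits. ∎

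A *step* consists of $\lambda^{O(1)}$ parallel scans and a local computation. It costs $O(\tau)$ layers. All strings below have $\lambda^{O(1)}$ bits.

**Lemma A.5 (Coins, lookups and short sums).** Each of the following takes $O(1)$ steps at every position $t\ge1$.

- **Coin:** obtain fresh independent fair bits.
- **Lookup:** obtain the bitwise OR of the strings posted by positions $j\le t$ whose key equals the query of $t$.
- **Sum:** obtain, with high probability, the sum of the words posted by those positions, provided at most $\Lambda$ of the words are nonzero.

*Proof.* A scan with $a_0=0$ and all other addends $1$ exceeds $1$ exactly when $t\ge2$. This identifies position $1$. Now scan with $a_0=K$, $a_1=1/2$ and all other addends zero. The sum is a tie between $K$ and $K+1$, resolved independently for each query and head. This gives Coin.

Equality of a query $x$ and a key $y$ is disjointness of $\{(i,x_i)\}_i$ and $\{(i,1-y_i)\}_i$. A scan of zeros and ones is positive exactly when it selects a one. This gives Lookup.

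For Sum, it suffices to count the selected ones in each bit coordinate and combine the counts locally. Each position draws one of $\Lambda^2$ colors. Lookup returns the set of colors of the positions being counted. Its size never exceeds the true count, and equals it with probability at least $1/2$. Take the maximum over $\lambda^2$ independent trials. ∎

Biased coins are obtained by comparing $\lambda^2$ fair bits with a threshold. Each has error $O(2^{-\lambda^2})$ in total variation, which we include in the failure probability. All remaining arguments hold for every resolution of the ties outside Coin.

**Lemma A.6 (Recovering order).** With high probability, each of the following takes $O(1)$ steps.

- **Previous:** read a string from position $t-1$, returning zero if $t=1$.
- **Last:** read a string from the latest marked position $j\le t$, returning zero if there is none.

*Proof.* Each position draws a bit $\xi_j$ that is one with probability $\beta=1/(128K)$. Scan from $a_0=2K$ with addend $-u$ if $\xi_j=1$, and $+u$ otherwise. The state stays in $[-2K,2K]$. An upward step fixes $2K$ and raises any other state by at least $1/8$, so $32K$ upward steps always reach $2K$. One upward step suffices from $2K-1$. A downward step sends $2K$ to $2K-1$, and every other state to at most $2K-2$.

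Call this scan a *witness* for $t$ if $\xi_t=1$ and its output exceeds $2K-2$. Equivalently, $\xi_t=1$ and the state before the last addition is $2K$. For $t\ge2$, a witness forces $\xi_{t-1}=0$.

Fix $1\le j\le t$ with $j\ne t-1$. Suppose that $\xi_j=\xi_t=1$, and that all other bits in the $32K$ positions before $j$ and the $32K$ positions before $t$ are zero. The scan is then a witness. Indeed, either the steps just before $t$ are all upward, or the state drops from $2K$ to $2K-1$ at $j$ and recovers at $j+1<t$. This event has probability at least $\beta^2(1-64K\beta)=\beta^2/2$.

Run $\lambda^2/\beta^2$ independent copies. Let $Q_t$ be the set of witnesses for $t$, and $P_j$ the set of copies with $\xi_j=1$. With high probability, $Q_t\cap P_j=\emptyset$ exactly when $j=t-1$. Scans with these sets implement Previous.

We implement Last one bit at a time. Let $r_j$ indicate a marked zero and $s_j$ a marked one, with $r_0=s_0=0$. Scan from zero with addend $K^3(r_j-r_{j-1})$ if $r_j\ne r_{j-1}$, and $s_{j-1}$ otherwise. Adding $K^3$ erases any state in $[0,4K]$. By induction, the state is $K^3$ when $r_t=1$. Otherwise it lies in $[0,4K]$, and it is positive exactly when a marked one occurs before $t$ and after all marked zeros. An unmarked position tests for positivity, and a marked position uses its own bit. ∎

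### A.3 Clocks and Workspace

Put $\ell_h=(B+B/\lambda)^h$, and let $H$ be least with $\ell_H>n$. For large $N$ we have $H+2\le\lambda$, so $\ell_h\le3B^h$ for all $h\le H+2$.

**Lemma A.7 (Clocks).** In $O(1)$ steps, the model marks *level-$h$ ticks* for every $0\le h\le H$ so that, with high probability:

1. distinct level-$h$ ticks are at distance at least $\ell_h$;
2. any $\ell_{h+1}$ consecutive positive positions contain at least $B+1$ level-$h$ ticks.

*Proof.* At level $0$, every positive position is a tick. For each $h\ge1$, a position independently becomes a *candidate* with probability $(1-\frac1{3\lambda})B/\ell_h$, and starts a new *segment* with probability $1/\ell_{h+1}$. Position $1$ also starts a segment. The ticks are the candidates whose rank within their segment is a multiple of $B$.

Chernoff bounds give all of the following with high probability.

- Each segment has at most $\lambda^2\ell_{h+1}$ positions and at most $3\lambda^2B^2\le\Lambda$ candidates.
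- Each window of at most $\ell_h$ positions has fewer than $B$ candidates. The failure exponent here is $\Omega(B/\lambda^2)$.
- Each window of $\ell_{h+1}$ positions has at least $(1+\frac1{2\lambda})B^2$ candidates and at most $\lambda^2$ segment starts.

Give every position a random *tag* of $\lambda^2$ bits. The tags are distinct and nonzero with high probability. Last broadcasts the tag of each segment's first position, and Sum keyed by this tag computes the ranks.

For consecutive ticks $t<t'$, the interval $(t,t']$ contains at least $B$ candidates. This proves (1). A window of length $\ell_{h+1}$ meets at most $\lambda^2+1$ segments, and any $m$ consecutive candidates of one segment include at least $\lfloor m/B\rfloor$ ticks. The window thus has at least $B+\lambda^3/2-\lambda^2-1\ge B+1$ ticks. ∎

Start a *level-$h$ block* at position $1$ and at each level-$h$ tick. Every block has fewer than $\ell_{h+1}$ positions. By causality, we may imagine the context continued to length $n+\ell_{H+1}=N^{O(1)}$, so that every block we use is followed by a tick.

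A block's *name* is the tag of its first position, and Last broadcasts it. Applying Previous and then Last passes a string from a block to its successor. Thus a position can learn the names of its $\rho$ preceding blocks in $O(\rho)$ steps, with zero for blocks that do not exist. Write $I^{+\rho}$ for the $\rho$th block after $I$.

Let the *digit* $\delta_i(t)$ be the number of level-$i$ ticks up to $t$ in the level-$(i+1)$ block containing $t$. It is at most $\ell_{i+2}/\ell_i+1\le\Lambda$, so Sum computes all digits in parallel.

**Lemma A.8 (Addresses).** In a level-$h$ block that starts at a tick, each tuple in $\{1,\dots,B\}^h$ equals $(\delta_{h-1}(t),\dots,\delta_0(t))$ for exactly one position $t$. These positions appear in lexicographic order.

*Proof.* The case $h=0$ is trivial. For $h\ge1$, the block has at least $\ell_h$ positions, and hence at least $B+1$ ticks of level $h-1$. For each $1\le a\le B$, the positions with $\delta_{h-1}=a$ therefore form an entire level-$(h-1)$ block starting at a tick. Apply induction to these blocks. ∎

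For $2\le h<H$, use the upper $h-1$ digits to number *cells* from zero, and the last digit to number *slots* within a cell. Every block after the first then contains $2^k$ cells of $B$ slots each, where $k=(h-1)\log_2B$. We have

$$\log_2B\le k<\lambda,\qquad\text{and every level-}h\text{ block has at most }3B^2\,2^k\text{ positions.}\tag{1}$$

The first slot of a cell makes its random choices and posts its data. The other slots, and later positions, read these by Lookup on the block name and cell number.

### A.4 Formulas, Polarization and Block Counts

For $\pi\in\{\wedge,\vee\}^i$, let $F_\pi$ be the complete binary formula on $2^i$ ordered inputs whose gates at height $s$ all have type $\pi_s$.

**Lemma A.9 (Formula evaluation).** Suppose each cell of a block holds a bit, and let $i\le\min(g,k)$. In $O(1)$ steps, each position of the next block can evaluate $F_\pi$ on a group of $2^i$ cells that share their leading $k-i$ address bits. Each position may choose its own $\pi$ and group.

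*Proof.* We first construct a sequence of addends that takes the state $0$ to $K^{3i}F_\pi(x)$, with all addends of magnitude at most $K^{3i+1}$.

For powers of two with $2a\le b\le Ka$, define

$$G(a,b)=(-a/2,\ b/2,\ Kb,\ -Kb).$$

From state $0$, the states are $-a/2$, $(b-a)/2$, $Kb$ and $0$. From a state in $[a,b/2]$, the first addition ends in $[a/2,b/2]$ and the second in $[(a+b)/2,b]$, because these endpoints are floats. The third gives $Kb+b$ and the fourth gives $b$. So $G(a,b)$ fixes $0$ and sends $[a,b/2]$ to $b$.

For $i=0$, the sequence is the input bit. For $i\ge1$, put $M=K^{3(i-1)}$, and let $E_0,E_1$ be the sequences for the two subformulas. Writing concatenation as a product, define

$$R=G(M,KM)\,G(KM,K^2M)\,G(K^2M,8K^2M),$$

$$R'=G(M,KM)\,G(KM,K^2M)\,G(K^2M,K^3M).$$

Both fix $0$. They send $M$ to $8K^2M$ and $K^3M$, respectively.

The states $\pm8K^2M$ are unchanged by any addend of magnitude below $2KM$, and hence by all of $E_1$. We claim that $R'$ also sends $8K^2M$ to $K^3M$. Work in units of $M$. In the first factor, two addends are absorbed and the other two cancel exactly. In the second factor, the states are $8K^2$, then $17K^2/2$, then either $K^3+8K^2$ or $K^3+9K^2$, and finally $8K^2$ or $9K^2$. Both outcomes lie in $[K^2,K^3/2]$, so the third factor gives $K^3$.

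For an OR gate, use $E_0\,R\,E_1\,R'$. The state before $R'$ is $8K^2M$ if the left input is true, $M$ if only the right input is true, and $0$ otherwise.

For an AND gate, use

$$E_0\ R\ (-8K^2M)\ E_1\ (-M)\ (-R')\ (K^3M),$$

where $-R'$ negates each addend of $R'$. The state before $-R'$ is $-8K^2M$ if the left input is false, $-M$ if only the right input is false, and $0$ otherwise. For both gates the final state is $K^3M$ times the gate's value, and no addend exceeds $K^4M=K^{3i+1}$ in magnitude.

It remains to place the addends. Each gate contributes a *middle* sequence between its children and a *closing* sequence after them, each of length at most $14$. Suppose a cell's number ends in exactly $r$ ones. The cell lists its input bit, the closing sequences for heights $1,\dots,r$, and the middle sequence for height $r+1$, omitting heights above $\min(g,k)$. It lists both the AND and OR versions, reserving $14$ slots for each height and type. This needs at most $1+28\lambda\le B$ slots, and each slot computes its addend locally. Unused positions contribute zero.

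The query selects the block name, the leading address bits, the input slots, and the slots of height $s\le i$ and type $\pi_s$. These conditions form one disjointness test. The selected addends are the sequence constructed above, so the scan is positive exactly when the formula is true. ∎

For $i\le m$ and $x\in\{0,1\}^{2^m}$, define $\Phi(x)\in\{0,1\}^{2^m}$ by splitting $x$ into consecutive groups of $2^i$ bits and applying all $2^i$ formulas $F_\pi$ to each group.

**Lemma A.10 (Polarization).** The map $\Phi$ preserves the number of ones. There is a fixed string $y^*$ such that, for uniform $x$, the Hamming distance between $\Phi(x)$ and $y^*$ is at most $2\lambda\,2^{m-i/5}$ except with probability $e^{-2\lambda^2}$.

*Proof.* The first claim follows by induction from $(a\wedge b)+(a\vee b)=a+b$.

Let $z_\pi$ be the probability that $F_\pi$ is true on uniform inputs, and let $y^*$ record each output's more likely value. Adding a level of gates replaces $z$ by $z^2$ or $2z-z^2$. For $\psi(z)=\sqrt{z(1-z)}$, Cauchy–Schwarz gives

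$$\psi(z^2)+\psi(2z-z^2)=\psi(z)\Big(\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}\Big)\le\sqrt3\,\psi(z).$$

Since $\min(z,1-z)\le\psi(z)$ and $3^5<2^8$, the expected distance is at most $2^{m-i}3^{i/2}\le2^{m-i/5}$.

Because $\Phi$ is monotone and preserves the number of ones, changing one input changes exactly one output. By McDiarmid's bounded-differences inequality, the distance exceeds its mean by $\lambda2^{m/2}$ with probability at most $e^{-2\lambda^2}$. Finally, $m/2\le m-i/5$. ∎

**Lemma A.11 (Delayed block counts).** There is a delay $\rho=O(\lambda/g+\log\lambda)$, with $2\le\rho\le B$, for which the following holds. Given any marked set of positions, in $O(\rho)$ steps and with high probability, every position of $I^{+\rho}$ learns the number of marks in $I$ modulo $2^\lambda$. This holds simultaneously for all blocks $I$ of levels $2\le h<H$. If $g\ge\lambda$, one may take $\rho=O(1)$.

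*Proof.* We follow the computation for one block $I$. All blocks run every stage in parallel, in separate coordinates. An *array of order $m$* consists of $2^m$ words held by the first $2^m$ cells of a block. We maintain an array whose sum is the desired count.

*Scattering.* Each marked position of $I$ posts the word $1$ under a uniformly random cell number. The cells of $I^{+1}$ collect these with Sum, keyed by the name of $I$ and the cell number. By (1), the expected load of a cell is at most $3B^2$, so all loads are at most $\Lambda$ with high probability. This gives an array of order $k$.

*Compression.* Given an array $x$ of order $m\ge1$, put $i=\min(m,g)$ and $m'=m-\lceil i/5\rceil$. The cells draw a fresh uniform array $r$. Conditional on the earlier computation, each of $r$ and $x+r$ is uniform. Apply $\Phi$ separately to each of their $\lambda$ bit coordinates. By Lemma A.9, the cells of the next block can compute

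$$z=\Phi(x+r)-\Phi(r)\pmod{2^\lambda},$$

each reading its own number as a group and a pattern $\pi$.

By Lemma A.10, $z$ has the same sum as $x$. An entry of $z$ vanishes whenever all $2\lambda$ corresponding output bits agree with $y^*$. Hence, with high probability, $z$ has at most $4\lambda^22^{m-i/5}\le8\lambda^22^{m'}$ nonzero entries. Scatter these uniformly among the first $2^{m'}$ cells of the following block. Loads are again at most $\Lambda$ with high probability, and we obtain an array of order $m'$.

A compression uses two blocks and $O(1)$ steps. It lowers $m$ by at least $g/5$ while $m\ge g$, and to at most $4m/5$ afterward. After $O(\lambda/g+\log\lambda)$ compressions a single word remains, which the next block reads. This proves the general bound.

*Finishing when $g\ge\lambda$.* After at most ten compressions we have $m\le(4/5)^{10}k<0.11k$. Since $k\ge\log_2B$, it follows for large $N$ that $7m+18\le k$.

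Treat the $\lambda$ bit coordinates in parallel. Let one of them contain bits $b_1,\dots,b_{2^m}$ with sum $S$, and put $\theta=(\sqrt5-1)/2$. For each $s\in\{1,\dots,2^m\}$, reserve a group of $2^{6m+18}$ cells in the next block. Each cell of the group looks up a uniformly random $b_j$ and draws a bit with bias

$$\theta+b_j/4-(s-\tfrac12)2^{-m-2}\in[0,1].$$

The resulting bits are independent, with common bias $z_0=\theta+(S-s+\frac12)2^{-m-2}$. Thus $|z_0-\theta|\ge2^{-m-3}$, and $z_0>\theta$ exactly when $S\ge s$.

A level of AND gates followed by a level of OR gates changes a bias $z$ to $f(z)=2z^2-z^4$, and

$$f(z)-\theta=(z-\theta)\big(1+z(1-z)(z+1/\theta)\big).$$

The last factor is at least $1$ on $[0,1]$ and at least $4/3$ on $[1/4,3/4]$. Since $(4/3)^{3m+9}2^{-m-3}>1$, the bias leaves $[1/4,3/4]$ within $3m+9$ iterations, on the side of $\theta$ where it began, and it never returns. The alternating formula of height $6m+18$ therefore decides whether $S\ge s$ with probability at least $3/4$. A majority of $\lambda^2$ parallel trials decides this with high probability.

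In the following block, the $s$th cell evaluates the tests for $s$ and $s+1$ using Lemma A.9, treating $S\ge2^m+1$ as false. It posts $s$ if the first holds and the second fails. The block after that reads $S$ by Lookup, obtaining zero if nothing was posted. It then combines the counts of the bit coordinates locally.

In either case, forwarding the results makes the delay the same at all levels. ∎

### A.5 Copying and Resource Bounds

**Lemma A.12 (Exact positions).** In $O(\rho)$ steps and with high probability, every position $1\le t\le n$ learns $t$ in binary.

*Proof.* For $2\le h\le H$, call the last $\rho$ level-$h$ blocks that have begun by time $t$ *recent*. If there are fewer, all are recent. Let $c_h$ be the first position of the earliest recent block. The blocks before $c_h$ are exactly those $I$ for which $I^{+\rho}$ has begun by time $t$.

There is at most one level-$H$ tick in $[1,n]$, so $c_H=1$. Moreover, $c_{h+1}\le c_h$. This is clear if $c_{h+1}=1$. Otherwise $c_{h+1}$ is a tick followed by another tick no later than $t$, so $c_{h+1}\le t-\ell_{h+1}$. The window $(t-\ell_{h+1},t]$ contains more than $\rho$ level-$h$ ticks, so $c_h>t-\ell_{h+1}$. We have

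$$t=(t+1-c_2)+\sum_{h=2}^{H-1}(c_h-c_{h+1}).\tag{2}$$

The first term counts the positions up to $t$ in recent level-$2$ blocks. Each such block has fewer than $\ell_3\le\Lambda$ positions, so $\rho$ parallel calls to Sum compute it.

The term $c_h-c_{h+1}$ counts the positions that lie in a recent level-$(h+1)$ block and before the recent level-$h$ blocks. A level-$h$ block $I$ has fewer than $\ell_{h+1}$ positions, so the level-$(h+1)$ blocks cut it into at most two pieces. A position identifies its piece by comparing its level-$(h+1)$ name with that of the first position of $I$.

Apply Lemma A.11 to each piece. The first position of $I^{+\rho}$ obtains each piece's level-$(h+1)$ name by Lookup and posts the piece's size under that name. Nothing is posted for nonexistent blocks. Then $c_h-c_{h+1}$ is the total posted up to time $t$ under the names of the recent level-$(h+1)$ blocks. Each name receives at most $\ell_{h+2}/\ell_h+2\le\Lambda$ posts, so Sum computes this total.

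All levels run in parallel, and one local addition evaluates (2). ∎

**Proof of Theorem 3.3.** Compute positions by Lemma A.12. At or after $\langle\mathrm{Copy}\rangle$, position $t$ uses Last to obtain that token's position $c$, and looks up the one-hot token at position $t-c+1$. This is the next source token, or $\langle\mathrm{EoI}\rangle$ when the copy is complete. A linear readout returns the retrieved token, with $\langle\mathrm{EoI}\rangle$ replaced by $\langle\mathrm{EoS}\rangle$.

The depth is $O(\rho\tau)$. Each layer adds $\lambda^{O(1)}$ coordinates, so the width is $\lambda^{O(1)}$. A union bound over all events, and over all decoding steps if states are recomputed, gives failure probability $N^{O(1)}e^{-\Omega(\lambda^2)}=e^{-\Omega(\log^2N)}$.

For part 1, take $p_m=5$ and $p_e=p-6$. Then $K=32$, $g\ge1$ and $g=\Theta(2^p)$. With $\tau=\log\lambda$, the depth is $O((2^{-p}\lambda+\log\lambda)\log\lambda)$.

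For part 2, we may assume $\varepsilon\le1$. Take $p_m=\lceil(\varepsilon/2)\log_2\lambda\rceil$, and let $p_e$ be least such that $g\ge\lambda$. Then $2^{p_e}=O(\lambda p_m)$, so

$$p=(1+\varepsilon/2+o(1))\log_2\log_2N.$$

Lemma A.4 gives $\tau=O_\varepsilon(1)$, and Lemma A.11 gives $\rho=O(1)$. The depth is therefore $O_\varepsilon(1)$. ∎
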